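# A Complete Circular Chase for Inferring the Decomposability of Tasks with All States Marked

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global task is decomposable among a team of agents if it equals the synchronous product of its projections onto their event sets. Since this is expensive to check, one often checks other conditions instead, such as decomposability between two groups of agents or the diamond conditions DC1 and DC2 of Karimadini and Lin. This paper determines exactly when a list of such checks, each applied to the whole task, guarantees decomposability for a given team. The tasks are deterministic automata with all states marked, that is, prefix-closed languages. The chase of database theory is incomplete for them, because events can justify one another by induction on time. We introduce a *circular chase* and prove that it is sound and complete when applied to each connected component of the dependence graph. The inference problem is therefore decidable. It is solvable in polynomial time for a team of two agents. For a team of three it is EXPTIME-complete, even if every check involves only two agents.

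## I. INTRODUCTION

Top-down cooperative control splits a global task into local tasks whose parallel composition recovers it. Deciding whether a given task can be split is PSPACE-complete when the number of agents is part of the input [3]. For two agents it takes polynomial time [4]. This suggests certifying a large team by several small tests.

Karimadini and Lin took this route for deterministic task automata with all states marked. They proposed a hierarchical use of a two-agent test [2]. They then exhibited a decomposable three-agent task on which that scheme fails, and turned to conditions for $n$ agents [1]. Their example raises a general question: *which tests, taken together, guarantee that a task is decomposable for a given team?*

The closest earlier work concerns arbitrary languages. Komenda, Masopust and van Schuppen [4] reduced conditional decomposability to two-agent tests. Lin, Masopust, Wonham and Su [5] studied general reductions of one distribution of events to smaller ones. They gave a partial proof method and a template of counterexamples, and conjectured that verifying a reduction is decidable.

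The analogous question for relations is the implication problem for join dependencies, which is decided by the chase [6]. It is polynomial when the conclusion has two components [7], and NP-hard in general [7], [8]. EXPTIME-completeness is known for a broader class of dependencies [9].

For arbitrary languages the relational answer carries over easily (Corollary 2). For the tasks of [1] it is false. When all states are marked, a behavior is built one event at a time, and different events may be justified by different tests. Each justification may assume everything that was established one step earlier. This is circular assume–guarantee reasoning in the sense of [10], [11].

Our main result, Theorem 1, is that this reasoning is complete once the unrelated groups of events have been separated. We capture it by a greatest fixed point of least fixed points over a finite set of tuples. Soundness is an induction on time. The difficulty lies in completeness, because prefixes of different lengths can be combined in unboundedly many ways. We let events occur at distinct prime rates, analyze the limiting frequencies, and then remove the combinations in which different parts of the system run on different clocks.

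Theorem 2 gives the complexity: polynomial time for two agents and EXPTIME-complete for three. Its lower bound also holds for a three-component join dependency inferred from multivalued dependencies. Throughout, decomposability is the language notion of Definition 2, and tests are applied to the whole task rather than to its projections.

Section II formulates the problem, Section III gives the results, and Section IV concludes. The lemmas are proved in the Appendices.

## II. PROBLEM FORMULATION

Let $E$ be a finite set of events. For $\Gamma\subseteq E$, the natural projection $p_\Gamma$ erases the events outside $\Gamma$. The number of occurrences of $a$ in a string $u$ is $|u|_a$.

**Definition 1 (Task).** A *task* is a nonempty prefix-closed language $L\subseteq E^*$. It is *finite* if it has finitely many strings.

The regular tasks are the languages of deterministic finite automata with all states marked.

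**Definition 2 (Decomposability).** A *distribution* $\Delta$ is a finite list of subsets of $E$, its *members*, whose union is $E$. A language $L$ is *$\Delta$-decomposable* if
$$L=\big\Vert_{\Gamma\in\Delta}\,p_\Gamma(L):=\{w\in E^*: p_\Gamma(w)\in p_\Gamma(L)\text{ for all }\Gamma\in\Delta\}.$$

**Remark 1.** Let $A$ be deterministic with all states marked. Then $L(A)$ is $\Delta$-decomposable exactly when $A$ is bisimilar to a parallel composition of some local automata over the members of $\Delta$. Indeed, the language of a composition is decomposable. Conversely, one can compose deterministic automata for the projections, and deterministic automata with equal languages are bisimilar. The definition in [1] prescribes particular quotient automata and is stricter. We use no result of [1].

**Definition 3 (Diamond conditions).** Distinct events $a,b$ *commute* in $L$ if, for all strings $u,v$:

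- DC1: $ua,ub\in L$ implies $uab,uba\in L$;
- DC2: $uabv\in L$ if and only if $ubav\in L$.

These are the first two conditions of [1], stated for one pair of events.

**Definition 4 (Inference).** *Premises* $\mathcal P=(\mathcal D,I)$ consist of a finite list $\mathcal D$ of distributions, called *tests*, and a set $I$ of unordered pairs of distinct events. A task *satisfies* $\mathcal P$ if it is decomposable for every test and every pair in $I$ commutes in it. For a *goal* distribution $\Delta=(E_1,\dots,E_n)$, we write $\mathcal P\models\Delta$ if every task satisfying $\mathcal P$ is $\Delta$-decomposable.

**Definition 5 (Dependence graph).** The graph $G$ has vertex set $E$. Distinct events $a,b$ are adjacent if $\{a,b\}\notin I$ and every test has a member containing both.

To restrict premises or a goal to $C\subseteq E$, intersect all members with $C$ and keep the pairs of $I$ inside $C$. The restricted premises have dependence graph $G[C]$.

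**Example 1.** Write sets as strings. Take the tests $(ab,ae)$ and $(ab,be)$, with $I=\emptyset$ and goal $(ab,e)$. The event $e$ is isolated in $G$, so Lemma 1 below gives $\mathcal P\models\Delta$. Prefix closure is essential. The language $\{e,ab\}$ passes both tests but is not decomposable for the goal.

**Problem 1.** Given $\mathcal P$ and $\Delta$, find a decidable necessary and sufficient condition for $\mathcal P\models\Delta$.

## III. INFERENCE OF DECOMPOSABILITY FOR $n$ AGENTS

A *tuple* is a map $\tau:E\to\{0,\dots,n\}$. The goal determines $n$ tuples called *rows*:
$$\rho_i(a)=\begin{cases}0,&a\in E_i,\\ i,&a\notin E_i.\end{cases}$$
The all-zero tuple is written $\mathbf 0$. The *ordinary chase* $\mathrm{Ch}$ [6] is the least set that contains the rows and obeys the following rule. If, for some test, $\tau$ agrees on each member with some tuple in the set, then $\tau$ is in the set.

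**Definition 6 (Circular chase).** For a set $T$ of tuples and an event $a$, let $F_a(T)$ be the least set $S$ that contains the rows and obeys this rule:

> Let $\tau\in T$. Suppose that, for some test, $\tau$ agrees on each member *containing $a$* with some tuple of $S$. Then $\tau\in S$.

Call $T$ *self-supporting* if $T\subseteq F_a(T)$ for every $a\in E$. Each $F_a$ is monotone, so there is a largest self-supporting set $T^*$. It is the *circular chase*.

**Theorem 1.** For any premises $\mathcal P$ and goal $\Delta$, the following are equivalent.

1. $\mathcal P\models\Delta$.
2. Every finite task satisfying $\mathcal P$ is $\Delta$-decomposable.
3. For every connected component $C$ of $G$, the circular chase of the instance restricted to $C$ contains $\mathbf 0$.

In particular, restricting attention to regular tasks does not change the answer.

*Proof.* The proof rests on four lemmas. The first reduces it to connected graphs.

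**Lemma 1.** Statement 1 holds if and only if it holds for the restriction to every component of $G$. The same is true of statement 2.

The second gives soundness.

**Lemma 2.** If $\mathbf 0\in T^*$, then $\mathcal P\models\Delta$.

For completeness, assume that $G$ is connected and $|E|\ge2$. Choose distinct primes $\lambda_{a,k}$ for $a\in E$ and $0\le k\le n$, and call $\lambda_{a,0},\dots,\lambda_{a,n}$ the *primes of $a$*. For a tuple $\tau$, put $\lambda_\tau(a)=\lambda_{a,\tau(a)}$.

A *profile* is a positive function $\mu$ on $E$, taken up to a positive factor, such that each edge $ab$ of $G$ has an index $i$ with
$$\mu(a)/\mu(b)=\lambda_{\rho_i}(a)/\lambda_{\rho_i}(b).\tag{1}$$
Since $G$ is connected, there are finitely many profiles. Two profiles *agree on $\Gamma$* if they are proportional on $\Gamma$. Definition 6 now applies to sets of profiles, with the $\lambda_{\rho_i}$ as rows.

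**Lemma 3.** If $G$ is connected, $|E|\ge2$ and statement 2 holds, then some self-supporting set of profiles contains $\lambda_{\mathbf 0}$.

A profile need not have the form $\lambda_\tau$. At a cut vertex, the two sides may use different primes of the same event. The last lemma shows that such profiles can be avoided.

**Lemma 4.** If $G$ is connected, $|E|\ge2$ and some self-supporting set of profiles contains $\lambda_{\mathbf 0}$, then $\mathbf 0\in T^*$.

By Lemma 1 we may assume that $G$ is connected. If $|E|=1$, some member of the goal is $E$, so $\mathbf 0$ is a row and all three statements hold. Otherwise, Lemma 2 gives $3\Rightarrow1$, the implication $1\Rightarrow2$ is trivial, and Lemmas 3 and 4 give $2\Rightarrow3$. ∎

**Remark 2 (Meaning of the fixed points).** A tuple describes a string assembled from the agents' local witnesses. The set $T$ is the assumption that all its assemblies have been legal so far. The set $F_a(T)$ consists of the assemblies that can be shown to remain legal after the next occurrence of $a$. Members that do not contain $a$ see no change, so they need no new witness.

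**Example 2.** Take the goal $(abc,cde)$ and the tests $(abc,cde,ad)$ and $(abc,cde,be)$, with $I=\emptyset$. The graph $G$ is connected. The ordinary chase adds nothing to the two rows, because $ad$ blocks the first test and $be$ blocks the second. However, $\{\rho_1,\rho_2,\mathbf 0\}$ is self-supporting: use the second test for $a,c,d$ and the first for $b,e$. Hence the goal follows.

The split into components is also necessary. In Example 1, the circular chase on all of $E$ contains only the rows.

The set $I$ does not appear in Definition 6. This shows exactly where the diamond conditions can help.

**Corollary 1.** If the dependence graph of $(\mathcal D,I)$ is connected, then $(\mathcal D,I)\models\Delta$ if and only if $(\mathcal D,\emptyset)\models\Delta$.

*Proof.* Removing $I$ only adds edges. Both graphs are therefore connected, and the two circular chases coincide. ∎

**Corollary 2.** Let $I=\emptyset$.

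(a) If some event belongs to every member of every test, then $\mathcal P\models\Delta$ if and only if $\mathbf 0\in\mathrm{Ch}$.

(b) The tests imply the goal for all languages, prefix-closed or not, if and only if $\mathbf 0\in\mathrm{Ch}$.

*Proof.* (a) The common event $c$ makes $G$ connected. The set $\mathrm{Ch}$ is always self-supporting, and here $T^*\subseteq F_c(T^*)\subseteq\mathrm{Ch}$.

(b) Let $L$ pass the tests, and let $w\in\Vert_i\,p_{E_i}(L)$. Form the string $W$ of Appendix B. The set $\{\tau:W[\tau]\in L\}$ contains the rows and obeys the rule of the ordinary chase. So $\mathbf 0\in\mathrm{Ch}$ gives $w\in L$.

If $\mathbf 0\notin\mathrm{Ch}$, take $L=\{w:(|w|_a)_{a\in E}\in\mathrm{Ch}\}$. This language passes every test. The rows put the empty string in each $p_{E_i}(L)$, but the empty string is not in $L$. ∎

Verifying a reduction in the sense of [5] amounts to finitely many implications. It is thus decidable for arbitrary languages by Corollary 2(b), as conjectured there, and for prefix-closed languages by Theorem 1.

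**Theorem 2.** Deciding $\mathcal P\models\Delta$ is:

(a) in EXPTIME;

(b) in polynomial time if the goal has two members;

(c) EXPTIME-hard even if the goal has three members, every test has two members, and $I=\emptyset$.

*Proof.* (a) On each component, start from the set of all tuples and repeat $T\leftarrow T\cap\bigcap_aF_a(T)$ until it stabilizes. The result is $T^*$. There are at most $(n+1)^{|E|}$ tuples, and the running time is polynomial in this number and the input size.

Part (b) follows by applying the next lemma to each component.

**Lemma 5.** For $n=2$, whether $\mathbf 0\in T^*$ can be decided in polynomial time.

For (c), let $U$ be a finite set of coordinates. For disjoint $X,Y\subseteq U$, write $X\twoheadrightarrow Y$ for the test $(U\setminus Y,\,X\cup Y)$. If tuples $s,s'$ agree on $X$, their *crossing* is $s$ with its $Y$-entries replaced by those of $s'$. The ordinary chase with these tests is closure under crossings.

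Let $\mathrm{CROSS}_k$ be the following problem. Given such tests and $r_1,\dots,r_k,t\in\{0,1\}^U$, decide whether $t$ lies in the closure of $\{r_1,\dots,r_k\}$ under crossings.

**Lemma 6.** $\mathrm{CROSS}_k$ is EXPTIME-hard for some constant $k\ge2$.

**Lemma 7.** For each fixed $k\ge2$, $\mathrm{CROSS}_k$ reduces in polynomial time to the case of $\mathrm{CROSS}_3$ in which $t$ is the entrywise majority of $r_1,r_2,r_3$.

Take an instance of the latter kind. Add a new event $\#$ to both members of every test, and put $E_i=\{v:r_i(v)=t(v)\}\cup\{\#\}$. In each coordinate at most one $r_i$ differs from $t$. Renaming values coordinatewise therefore turns $r_i$ into $\rho_i$ and $t$ into $\mathbf 0$. Corollary 2(a) completes the proof. ∎

## IV. CONCLUSION

For tasks with all states marked, the circular chase, applied componentwise, finds every decomposability statement that follows from given whole-task tests and diamond conditions. When it fails, a finite task is a counterexample. Inference is polynomial for two agents and EXPTIME-complete for three. Hence no polynomial-time procedure recognizes exactly the lists of two-agent tests that certify a three-agent team.

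The results do not cover tests applied to projections of the task, or the quotient-based notion of [1] as a conclusion. It would also be useful to know whether a similar fixed point decides implication between coobservability conditions, where dependence between events need not be symmetric.

## APPENDIX A. PROOF FOR LEMMA 1

Let $L$ satisfy $\mathcal P$. Any two distinct nonadjacent events $a,b$ commute in $L$. This is assumed if $\{a,b\}\in I$. Otherwise some test has no member containing both. On each of its members, $uab$ has the same projection as $ua$ or $ub$, and $uabv$ has the same projection as $ubav$.

For a component $C$, put $L_C=L\cap C^*$. By DC2 we can move all events of $C$ to the front of a string. Prefix closure then gives $p_C(L)=L_C$.

Next suppose that $uy,uz\in L$, where $y$ and $z$ use disjoint sets of components. We claim that $uyz\in L$. If $z$ is one event $b$, apply DC1 successively along $y$. In general write $z=bz'$. We obtain $uyb\in L$, and hence $uby\in L$ by DC2. Induction on $|z|$ gives $ubyz'\in L$, and DC2 gives $uyz\in L$. It follows that $L=\Vert_C L_C$.

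For any product of nonempty languages over disjoint alphabets and any distribution $\Delta'$,
$$\big\Vert_{\Gamma\in\Delta'}p_\Gamma\Big(\big\Vert_C L_C\Big)=\big\Vert_C\;\big\Vert_{\Gamma\in\Delta'}p_{\Gamma\cap C}(L_C).$$
So the product is $\Delta'$-decomposable exactly when every factor is decomposable for the restriction of $\Delta'$.

Thus each $L_C$ satisfies the restricted premises. If all restricted implications hold, then $L$ is $\Delta$-decomposable. Conversely, a counterexample over one component is a counterexample over $E$, with all other factors equal to $\{\varepsilon\}$. Both directions preserve finiteness. ∎

## APPENDIX B. PROOF FOR LEMMA 2

Let $L$ satisfy $\mathcal P$. Suppose that $p_{E_i}(w)=p_{E_i}(w_i)$ with $w_i\in L$ for each $i$. We must show that $w\in L$.

For a string $V$ over $E\times\{0,\dots,n\}$, let $V[\tau]$ be obtained by keeping the letters $(a,\tau(a))$ and dropping their second coordinates. There is a string $W$ with
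$$W[\mathbf 0]=w,\qquad W[\rho_i]=w_i\quad(1\le i\le n).$$
To construct it, give every letter of $w$ the index $0$. Then, for each $i$, insert the letters of $w_i$ outside $E_i$, with index $i$, in their proper positions relative to the letters of $E_i$.

We show by induction on the prefixes $V$ of $W$ that $V[\tau]\in L$ for all $\tau\in T^*$. This is clear for $V=\varepsilon$.

Let $V'=V(a,k)$ be the next prefix. By a second induction, on the generation of $F_a(T^*)$, we show that $V'[\tau]\in L$ for all $\tau\in F_a(T^*)$. For a row this follows from prefix closure. Otherwise $\tau\in T^*$ was added using some test. Let $\Gamma$ be a member of that test.

- If $a\in\Gamma$, an earlier tuple $\sigma$ agrees with $\tau$ on $\Gamma$. Then $p_\Gamma(V'[\tau])=p_\Gamma(V'[\sigma])\in p_\Gamma(L)$.
- If $a\notin\Gamma$, then $p_\Gamma(V'[\tau])=p_\Gamma(V[\tau])\in p_\Gamma(L)$ by the outer induction.

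Since $L$ passes the test, $V'[\tau]\in L$. As $T^*\subseteq F_a(T^*)$, the outer induction continues. Finally, $w=W[\mathbf 0]\in L$. ∎

## APPENDIX C. PROOF FOR LEMMA 3

The argument uses rate equations similar to the balance equations of synchronous dataflow [12].

**A generic task.** Let $Z$ be a string containing each letter $(a,k)$ exactly $\lambda_{a,k}$ times. Put $z=Z[\mathbf 0]$ and $z_i=Z[\rho_i]$. Let $K$ be generated from all the powers $z_i^N$ by these operations:

- deleting the last event of a string;
- applying DC1 or DC2 to a pair in $I$;
- for a test, adding a string whose projection onto each member equals that of a string already generated.

For fixed $N$, the strings $z_1^N,\dots,z_n^N$ alone generate a task satisfying $\mathcal P$. This task is finite, because no operation increases the maximum number of occurrences of an event. By statement 2 it is $\Delta$-decomposable, so it contains $z^N$. Hence $z^N\in K$ for all $N$.

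**Limiting frequencies.** For every $u\in K$ and every edge $ab$, the string $p_{\{a,b\}}(u)$ is a prefix of a power of some $p_{\{a,b\}}(z_i)$. Each operation preserves this property, since every test has a member containing $a$ and $b$, and $\{a,b\}\notin I$. For that index $i$,
$$\left|\frac{|u|_a}{\lambda_{\rho_i}(a)}-\frac{|u|_b}{\lambda_{\rho_i}(b)}\right|\le1.\tag{2}$$

Let $\mathcal T$ be the set of limits of the frequency vectors $(|u|_a/|u|)_{a\in E}$ along sequences in $K$ with $|u|\to\infty$. Pass to a subsequence on which the index of each edge is fixed. By (2), the limit satisfies (1) with denominators cleared. Its entries sum to one and $G$ is connected, so all entries are positive. Thus $\mathcal T$ is a finite set of profiles. It contains the rows and $\lambda_{\mathbf 0}$.

By compactness, the distance from the frequency vector of $u\in K$ to $\mathcal T$ tends uniformly to zero as $|u|\to\infty$. We can therefore choose $\ell$ so that every $u\in K$ with $|u|\ge\ell$ has a unique nearest profile $\mu_u\in\mathcal T$, and the following hold for such strings.

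(a) If $|u|_b=|v|_b$ for all $b\in\Gamma$, then $\mu_u$ and $\mu_v$ agree on $\Gamma$.

(b) If the count vectors of $u$ and $v$ differ by at most one occurrence of one event, then $\mu_u=\mu_v$.

For (a), two profiles that disagree on $\Gamma$ give different ratios to some two events of $\Gamma$. There are finitely many such gaps, and the ratios of counts approach those of the profiles. For (b), the frequency vectors differ by $O(1/\ell)$.

**Self-support.** Fix $a$. We show by induction on the generation of $K$ that
$$u\in K,\ |u|_a\ge\ell\quad\Longrightarrow\quad\mu_u\in F_a(\mathcal T).$$
If $u=z_i^N$, its profile is a row.

If $u$ arises by deletion, DC1 or DC2, then one of its parents has at least as many occurrences of $a$. That parent has the same profile by (b).

If $u$ arises from a test, its witness for each member $\Gamma\ni a$ has the same number of occurrences of $a$. By induction the profile of that witness lies in $F_a(\mathcal T)$, and by (a) it agrees with $\mu_u$ on $\Gamma$. Since $\mu_u\in\mathcal T$, the rule of Definition 6 applies.

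Every profile in $\mathcal T$ is positive, so it equals $\mu_u$ for some $u$ with $|u|_a\ge\ell$. Hence $\mathcal T\subseteq F_a(\mathcal T)$. ∎

## APPENDIX D. PROOF FOR LEMMA 4

Fix an event $c$, and scale every profile so that $\mu(c)=1$. All values are then rational. The *$c$-part* of a positive rational is the factor formed by the primes of $c$.

Let $D$ be a component of $G-c$, and let $b\in D$. Multiplying (1) along a simple path from $c$ to $b$ gives two facts:

- $\mu(b)$ involves only primes of events in $D\cup\{c\}$;
- its $c$-part is $1/\lambda_{c,k}$ for a single index $k$, which is the $c$-entry of some row.

Write $\mu(c\mid b)=k$. This index is constant on $D$, since ratios along edges inside $D$ have trivial $c$-part. Call $\mu$ *unmixed at $c$* if the index is the same for all $b\ne c$. Equivalently, all edges at $c$ use the same prime of $c$.

**Unmixing one event.** For each $k$ that is the $c$-entry of a row, fix such a row and let $\pi_k$ be its profile. Define $\mu^k(c)=1$ and
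$$\mu^k(b)=\begin{cases}\mu(b),&\mu(c\mid b)=k,\\ \pi_k(b),&\text{otherwise}.\end{cases}$$
The choice is constant on each component of $G-c$. Every edge therefore takes its ratio from $\mu$ or from $\pi_k$, so $\mu^k$ is a profile. It is unmixed at $c$.

If $\mu$ is unmixed at $c'\ne c$, then so is $\mu^k$, because all edges at $c'$ take their ratios from the same source. If $\mu$ is unmixed at $c$ with index $k$, then $\mu^k=\mu$.

Let $\mathcal T$ be self-supporting and contain $\lambda_{\mathbf 0}$. Put $\mathcal T'=\{\mu^k:\mu\in\mathcal T\}$, with $k$ ranging over the indices above. Then $\lambda_{\mathbf 0}\in\mathcal T'$. We claim that $\mathcal T'$ is self-supporting.

Fix $a$. We prove by induction on the generation of $F_a(\mathcal T)$ that $\mu^k\in F_a(\mathcal T')$ for every $\mu\in F_a(\mathcal T)$ and every $k$. If $\mu$ is a row, so is $\mu^k$.

Otherwise $\mu\in\mathcal T$ was added using some test. For a member $\Gamma\ni a$, let $\sigma$ be the earlier witness, so that $\sigma=\kappa\mu$ on $\Gamma$ for some rational $\kappa>0$. It suffices to find an element of $F_a(\mathcal T')$ that agrees with $\mu^k$ on $\Gamma$. There are three cases.

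*Case 1: $c\in\Gamma$.* Then $\kappa=1$. The value at $b$ determines the index $\mu(c\mid b)$, so $\sigma^k=\mu^k$ on $\Gamma$.

*Case 2: $c\notin\Gamma$, and $\mu(c\mid b)$ has one value $h$ on $\Gamma$.* If $h\ne k$, then $\mu^k$ equals the row $\pi_k$ on $\Gamma$. Suppose that $h=k$. By proportionality, $\sigma(c\mid b)$ also has one value $k'$ on $\Gamma$. On $\Gamma$ we then have $\sigma^{k'}=\sigma=\kappa\mu=\kappa\mu^k$.

*Case 3: $c\notin\Gamma$, and $h=\mu(c\mid b)$ differs from $h'=\mu(c\mid b')$ for some $b,b'\in\Gamma$.* The $c$-part of $\sigma(b')/\sigma(b)=\mu(b')/\mu(b)$ is $\lambda_{c,h}/\lambda_{c,h'}$. Unique factorization forces $\sigma(c\mid b)=h$, so $\kappa$ has trivial $c$-part.

The events $b,b'$ lie in different components $D,D'$ of $G-c$. Since $\kappa=\sigma(b)/\mu(b)$, it involves only primes of events in $D$. Since $\kappa=\sigma(b')/\mu(b')$, it involves only primes of events in $D'$. Thus $\kappa=1$, and $\sigma^k=\mu^k$ on $\Gamma$ as in Case 1.

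This proves the claim.

**Returning to tuples.** Apply the construction to every event in turn. We obtain a self-supporting set that contains $\lambda_{\mathbf 0}$ and whose profiles are unmixed everywhere. By (1) and connectivity, each has the form $\lambda_\tau$ for a unique tuple $\tau$. Each entry $\tau(a)$ is the $a$-entry of some row.

If $|\Gamma|\ge2$ and $\lambda_\sigma,\lambda_\tau$ agree on $\Gamma$, unique factorization shows that $\sigma,\tau$ agree on $\Gamma$. If $\Gamma=\{a\}$, a row serves as witness. Every derivation on profiles therefore gives a derivation on tuples. These tuples form a self-supporting set containing $\mathbf 0$. ∎

## APPENDIX E. PROOF FOR LEMMA 5

We use partition refinement, as in the classical algorithms for multivalued dependencies [7].

The $a$-entry of any tuple in $F_a(T)$ is the $a$-entry of a row, by induction on its generation. So we need only consider tuples whose entries come from $\rho_1$ and $\rho_2$. Put $U=E\setminus(E_1\cap E_2)$. Identify such a tuple with the subset of $U$ on which it equals $\rho_2$. The rows become $\emptyset$ and $U$, and $\mathbf 0$ becomes $E_2\setminus E_1$.

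Suppose that $T$ is a Boolean algebra of subsets of $U$, represented by its atoms. To compute $F_a(T)$, start with $\mathcal B=\{\emptyset,U\}$. Applying one test gives
$$\mathcal B'=\{A\in T:\text{each member }\Gamma\ni a\text{ has some }B\in\mathcal B\text{ with }A\cap\Gamma=B\cap\Gamma\}.$$
This is a Boolean algebra between $\mathcal B$ and $T$. Its atoms are the connected components of the following graph on $U$. Join two events if they lie in one atom of $T$, or if they lie in one atom of $\mathcal B$ and in a common member $\Gamma\ni a$.

Replace $\mathcal B$ by $\mathcal B'$, and cycle through the tests. There are at most $|U|$ strict refinements, after which $\mathcal B=F_a(T)$.

An intersection of Boolean algebras is a Boolean algebra, whose atoms are again found as connected components. The outer iteration, started at $2^U$, therefore stabilizes after at most $|U|$ strict steps. ∎

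## APPENDIX F. PROOF FOR LEMMA 6

Alternating polynomial space equals EXPTIME [13]. By padding, we may fix an alternating machine that works within the cells of its input and accepts an EXPTIME-complete language. Assume that every nonhalting configuration has two successors, and that each input length has one accepting halting configuration. Call a configuration *good* if the machine accepts from it.

**Gates.** Let $c$ be nonhalting, with successors $c_1,c_2$. We associate with it functions $g$ of two bits, called *gates*.

- If $c$ is universal, take $g(1,0)=c_1$, $g(0,1)=c_2$ and $g(0,0)=g(1,1)=c$.
- If $c$ is existential, take one gate for each $i\in\{1,2\}$, with $g(1,1)=c$ and value $c_i$ on the other three pairs.

For every gate, the set of pairs with a good value is either all four pairs or at most one pair.

Consider strings $a\,y\,b$ of length $m\ge4$. Here $a$ and $b$ are binary flags, written with distinct left and right symbols, and $y$ is a tape with exactly one head. A fixed deterministic linear-space machine $N$ operates as follows.

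1. It starts on the first cell of $y$ in a state $q_0$, which is never re-entered and is stuck on any other cell.
2. It reads and resets the left flag, moves right, and reads and resets the right flag. Afterwards it uses the flags only as end markers.
3. If $y$ describes a gate $g$, it halts in a canonical string $[g(a,b)]$ encoding that configuration. Otherwise it halts in a rejecting state.

Write its steps as rules on two adjacent cells over a fixed alphabet $\Sigma$.

Let $R_0$ consist of the strings $a\,y\,b$ from which $N$ halts with the same middle part as $[c]$ for some good $c$. By determinism, $R_0$ is closed under the rules in both directions. This is Post's observation [14].

The set $R_0$ is also closed under *end exchange*, which produces $a\,y\,b'$ from $a\,y\,b$ and $a'y\,b'$. If the state in $y$ is not $q_0$, membership does not depend on the left flag. If it is $q_0$, the admissible flag pairs are all four or at most one.

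Conversely, these operations generate every good $[c]$ from the accepting configuration. Argue by induction on an accepting computation tree. Choose a gate $g$ for $c$ such that $[g(1,0)]$ and $[g(0,1)]$ have been generated. Run $N$ backwards to $1\,y\,0$ and $0\,y\,1$, exchange ends to obtain $1\,y\,1$, and run forwards to $[c]$.

**Encoding by tests.** Let $\approx$ be the equivalence on $\Sigma^2$ generated by the rules. Encode $u\in\Sigma^m$ by the tuple $\hat u$ with entries $x_j=u_j$ and $e_j=$ the $\approx$-class of $u_ju_{j+1}$. Add a binary coordinate called the *label*.

For each $j<m$ use the test
$$\{x_{j-1},e_j,x_{j+2}\}\twoheadrightarrow\{e_{j-1},x_j,x_{j+1},e_{j+1}\},$$
omitting nonexistent coordinates. Crossing two encodings replaces two adjacent symbols of the first by an equivalent pair. It updates the classes correctly and preserves the label.

Also use $X\twoheadrightarrow\{x_m,e_{m-1}\}$, where $X$ consists of all coordinates except $x_1,e_1,x_m,e_{m-1}$. This performs end exchange on tuples with equal labels.

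Start with the accepting configuration, labelled $0$, and the $|\Sigma|^4$ strings of period four, labelled $1$. The latter supply every pattern in every window of four cells. All rewriting steps and end exchanges can therefore be performed with label $0$. On the other hand,
$$\{(\hat u,0):u\in R_0\}\cup\{(\hat u,1):u\in\Sigma^m\}$$
contains the starting tuples and is closed under the tests. Hence the initial configuration, labelled $0$, is generated exactly when it is good.

Finally, replace each coordinate by a constant number of binary coordinates that always occur together in tests. This proves the lemma with $k=|\Sigma|^4+1$. ∎

## APPENDIX G. PROOF FOR LEMMA 7

We build a structure of constant size in which three tuples generate $k$ prescribed ones.

**Points and colorings.** Start with three points $\alpha,\beta,\gamma$ and all their $\{0,1\}$-colorings. We shall add four-element sets called *rectangles*. A *line* is a rectangle, or a pair of points contained in no rectangle.

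A step chooses a two-point line $\{s,s'\}$, adds points $p,p'$, and declares $\{s,s',p,p'\}$ a rectangle. Each coloring $f$ is extended by letting $(f(p),f(p'))$ be either $(f(s),f(s'))$ or $(f(s'),f(s))$. Any two points continue to lie on exactly one line. We claim the following.

**(K)** If distinct points $x,y$ do not both lie on a line $\ell$, then some coloring is constant on $\ell$ and separates $x$ from $y$.

This holds initially. After a step there are three kinds of lines.

*An old line $\ell\ne\{s,s'\}$.* Some coloring is constant on $\ell$ and separates $s$ from $s'$. Its two extensions separate every pair that involves a new point. Old pairs are handled by induction.

*The new rectangle.* Use the colorings with $f(s)=f(s')$ and the induction hypothesis.

*A new line $\{p,x\}$; the case of $p'$ is symmetric.* Let $\ell,\ell'$ be the old lines through $s,x$ and through $s',x$. They meet only in $x$. Extend the colorings constant on $\ell$ by $f(p)=f(s)$. They separate all pairs except those within $\ell\cup\{p\}$ and the pair $\{p',s'\}$. Extend the colorings constant on $\ell'$ by $f(p)=f(s')$. They separate all pairs except those within $\ell'\cup\{p\}$ and the pair $\{p',s\}$. The only common exception is $\{p,x\}$. This proves (K).

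Now let $x_0=\gamma$, and let $g_1,g_2,\dots$ run cyclically through $\alpha,\beta,\gamma$. For $1\le j\le6k$, apply the step to $\{x_{j-1},g_j\}$, which is a two-point line at that time. This creates $Q_j=\{x_{j-1},g_j,x_j,x_j'\}$. Call $y_i=x_{6i-3}$, for $1\le i\le k$, the *ports*.

Each rectangle contains at most one port. The pairs $\{\alpha,\beta\}$, $\{y_1,\beta\}$ and $\{y_i,y_{i'}\}$, for $i\ne i'$, remain lines.

At step $j$, the color of $x_j$ can be chosen as that of $x_{j-1}$ or that of $g_j$. If $\alpha,\beta,\gamma$ do not all have the same color, any three consecutive steps can therefore reach either color. This gives a second property.

**(H)** Any prescribed port colors are compatible with any nonconstant coloring of $\alpha,\beta,\gamma$. They are also compatible with being constant on any one rectangle.

For the second assertion, take $Q_j$ with $6i-5\le j\le6i$. By (K), some nonconstant coloring is constant on $Q_j$. It is necessarily nonconstant on $\alpha,\beta,\gamma$. Complement it if necessary to give $y_i$ its prescribed color. Keep the colors of $\alpha,\beta,\gamma$ and $x_{6i-6},\dots,x_{6i}$, and choose the remaining steps again. At least three steps are available for each prescribed color.

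**The new instance.** Let $(U,r_1,\dots,r_k,t)$ and its tests be given. Let $R$ be the closure of the $r_i$. Add the harmless test $\emptyset\twoheadrightarrow U$.

The new coordinates are of two kinds:

- a *tag* $f$ for every coloring $f$;
- a *data coordinate* $(v,f)$ whenever $v\in U$ and $f(y_i)=r_i(v)$ for all $i$.

For a point $x$, let $\hat x$ have value $f(x)$ at both $f$ and $(v,f)$. For $r\in\{0,1\}^U$, let $\langle i,r\rangle$ have value $f(y_i)$ at $f$ and value $r(v)$ at $(v,f)$. Thus $\hat y_i=\langle i,r_i\rangle$. Put
$$\hat R=\{\hat x:x\text{ is not a port}\}\cup\{\langle i,r\rangle:1\le i\le k,\ r\in R\}.$$
The new starting tuples are $\hat\alpha,\hat\beta,\hat\gamma$, and the target is their majority $M$. We use three kinds of tests.

*Rectangle tests.* For each $Q_j$, let $X$ consist of the coordinates whose coloring is constant on $Q_j$. Let $Y$ consist of the other coordinates with $f(x_j)=f(g_j)$. The test $X\twoheadrightarrow Y$ generates $\hat x_j$ and $\hat x'_j$ from $\hat x_{j-1}$ and $\hat g_j$. These four tuples are closed under it.

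No other two tuples of $\hat R$ agree on $X$. By (K), the tags force their points to be equal or to lie in $Q_j$. By (H), $X$ contains a data coordinate for every $v$. These coordinates separate distinct tuples at one port. They also force $r=r_i$ if $\langle i,r\rangle$ agrees with a nonport of $Q_j$. Hence $\hat R$ is closed under this test.

*Lifted tests.* For each old test $X\twoheadrightarrow Y$ and each $i\ne i'$, use a test whose left side consists of the data coordinates over $X$ and the tags with $f(y_i)=f(y_{i'})$. Its right side consists of the data coordinates over $Y$.

By (K), two distinct tuples of $\hat R$ that agree on the left side both belong to ports. Their crossing performs the old crossing on the data and keeps the first port. So $\hat R$ is closed under these tests. They generate every $r\in R$ at some port, and the lifts of $\emptyset\twoheadrightarrow U$ move it to port $1$.

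*Two final tests.* Put $\hat t=\langle1,t\rangle$. Let $H$ equal $\hat\beta$ where $\hat t$ and $\hat\beta$ agree, and equal $M$ elsewhere. Since entries are binary, $H$ is a crossing of $\hat t$ and $\hat\beta$ for a test whose left side is their agreement set.

Wherever $H\ne M$, we have $H=\hat\beta$ and hence $\hat\alpha=M$. So $M$ is a crossing of $H$ and $\hat\alpha$ for a test whose left side is their agreement set. Add these two tests.

**Correctness.** If $t\in R$, the three kinds of tests successively generate the ports, $\hat t$, and $M$.

Suppose that $t\notin R$. We show that no two distinct tuples of $\hat R$ agree on the left side of either final test.

The first left side contains all tags constant on $\{y_1,\beta\}$. By (H), it also contains, for every $v$, a coordinate $(v,f)$ with $f(\beta)=t(v)$. By (K), two distinct tuples agreeing on it would have to be $\hat\beta$ and $\langle1,t\rangle$. The latter is not in $\hat R$.

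The second left side contains all coordinates with $f(\alpha)=f(\beta)$. By (K) and (H), only $\hat\alpha$ and $\hat\beta$ agree on these. It also contains a tag with $f(\alpha)=f(\gamma)=f(y_1)\ne f(\beta)$, which separates them.

Thus $\hat R$ is closed under all tests. Finally, $M\notin\hat R$. Indeed, $M$ agrees with $\hat\alpha$ on all tags constant on $\{\alpha,\beta\}$, so by (K) it could only be $\hat\alpha$ or $\hat\beta$. Each of these is in the minority on some tag.

The number of colorings depends only on $k$, so the reduction takes polynomial time. ∎
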